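# Second moments identify the informed and non-Gaussian subspaces for almost every Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods for Bayesian inverse problems look for the informed subspace in the range of a second-moment matrix: the Hessian of the negative log-likelihood averaged over a Gaussian design, or the change in covariance from prior to posterior. Both can miss informed directions, and this is usually excluded by assumption. We ask whether the failure belongs to the likelihood or to the point at which the Gaussian is centred. Since the missed direction may move with the centre, this is an instance of Hesse's problem on vanishing Hessian determinants. We show that for every bounded likelihood, and almost every prior mean, the change in covariance has exactly the informed subspace as its range. The same holds for the averaged Hessian if the log-likelihood has all Gaussian moments, and no finite number of moments suffices. Under weak convexity conditions that allow multimodality, the difference of two averaged Hessians, or of two posterior precisions, gives exactly the non-Gaussian subspace. Finally, for Lipschitz log-likelihoods and a random centre, the second-order Hermite energy controls the higher-order energy in all directions simultaneously, with constants independent of the ambient dimension. The modulus is logarithmic, and necessarily so.

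**Keywords:** likelihood-informed subspace, principal Hessian directions, posterior covariance, Hermite expansion, vanishing Hessian

## 1 Introduction

In a Bayesian inverse problem with a whitened Gaussian prior, the negative log-likelihood $\Phi$ often depends on few linear functionals of the unknown. Their span, the informed subspace, can be computed from derivatives (Cui et al. 2014; Zahm et al. 2022). Without derivatives, second moments are the usual substitute. The NQU sampler of Wang et al. (2026) fits a quadratic model to values of $\Phi$ at prior draws, and so estimates the averaged Hessian of Li (1992). It then uses third- and fourth-order moments to separate the non-Gaussian (N) directions from the quadratic (Q) ones, the rest being uninformative (U). Other methods use the posterior covariance (Beskos et al. 2018; Polette et al. 2026).

These matrices detect only informed directions, but they need not detect all of them. For $\Phi=1+\sin x_1\sin x_2\sin x_3$, the averaged gradient and Hessian both vanish. General results therefore give only containment (Li 1992; Cook and Li 2002), and equality is imposed as a nondegeneracy condition (Damian et al. 2022) or obtained with higher-order tensors and several rounds of estimation (Damian et al. 2025). Wang et al. (2026) assume that along the N and Q directions the Hermite energy of order three or more is at most that of the first two orders. They point out that this condition, their A2, cannot be verified in advance. Polette et al. (2026) note that covariances can also miss informed directions.

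A black-box likelihood can be evaluated anywhere, so the design need not be centred at the origin. Cornacchia et al. (2025) showed that a random shift makes the first Hermite coefficient of a single-index model nonzero, with quantitative bounds. They remark that for several indices the argument applies to any *fixed* direction. This does not show that a matrix has full rank, because its kernel may rotate as the centre moves.

Such rotation is a classical phenomenon. Hesse claimed that a form with identically vanishing Hessian determinant depends on fewer variables, and Gordan and Noether (1876) showed that this fails from five variables on. For functions on $\mathbb R^d$, a fixed null direction exists if the Hessian has rank at most one (Hartman and Nirenberg 1959) or the function is convex (see Slot et al. 2025, Proposition 4.9), but not in general (Sacksteder 1960). Neither positive case covers a general multimodal likelihood with several informed directions.

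In this paper we show that Hesse's conclusion holds for the Gaussian smoothing of a function that is bounded below and has all moments. Hence one second-moment matrix finds the whole informed subspace for almost every centre. We then show that two such matrices find the non-Gaussian subspace, and prove a quantitative statement that takes the place of A2. Examples show where each result stops. The proofs start from a known fact about complex developable varieties, the nilpotency of the splitting tensor (Abe 1972; Wu and Zheng 2002). What we add is that positivity under Gaussian smoothing forces this tensor to vanish, together with a stable version of the argument.

## 2 Shifted designs

### 2.1 Setting and assumptions

Let $\gamma=\mathcal N(0,I_d)$ and $\xi\sim\gamma$. The *informed subspace* $\mathcal S^*$ is the smallest subspace such that $\Phi$ is almost everywhere a function of $P_{\mathcal S^*}x$. The *non-Gaussian subspace* $\mathcal N^*$ is the smallest one such that $\Phi$ is a function of $P_{\mathcal N^*}x$ plus a quadratic polynomial. Thus $v\perp\mathcal N^*$ if and only if $\partial_v\Phi$ is affine.

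For $\Phi\in L^2(\gamma)$, the function
$$F(\mu)=\mathbb E\,\Phi(\mu+\xi)=\mathbb E\big[\Phi(\xi)e^{\mu^\top\xi-\mu^\top\mu/2}\big]$$
is entire on $\mathbb C^d$. Its derivatives are the Hermite coefficients of $\Phi$ under the design $\mathcal N(\mu,I_d)$:
$$\mathcal T_k(\mu)=D^kF(\mu)=\mathbb E[\Phi(\mu+\xi)\,\mathrm{He}_k(\xi)].$$
We write $g=\mathcal T_1$ and $\bar H=\mathcal T_2$. Since $F$ determines $\Phi$, we have $v\perp\mathcal S^*$ if and only if $\partial_vF\equiv0$, and $v\perp\mathcal N^*$ if and only if $\partial_vF$ is affine.

For a symmetric tensor $\mathcal T$, let $\mathcal T[v]$ be its contraction with $v$. Its kernel is $\{v:\mathcal T[v]=0\}$, and its range is the orthogonal complement of the kernel. The tensors $\mathcal T_k$ carry the Frobenius norm; other matrix norms are operator norms.

For a unit vector $v$, the *energy* $E_k(v)$ is the squared $L^2(\gamma)$ norm of those Hermite terms of degree $k$ in $\Phi(\mu+\cdot)$ that involve the coordinate along $v$. Put $E_{\ge3}=\sum_{k\ge3}E_k$. A term of degree $\alpha_v$ in that coordinate enters $\|\mathcal T_k[v]\|^2/k!$ with weight $\alpha_v/k$. Hence, as in Wang et al. (2026),
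$$\frac{\|\mathcal T_k[v]\|^2}{k!}\le E_k(v)\le\min\Big\{\frac{\|\mathcal T_k[v]\|^2}{(k-1)!},\ \frac{\|\mathcal T_k\|^2}{k!}\Big\}.\tag{1}$$

Under the prior $\mathcal N(\mu,I_d)$, let $Z(\mu)=\mathbb E\,e^{-\Phi(\mu+\xi)}$ be the evidence and $\Sigma(\mu)$ the posterior covariance. Differentiation gives
$$\nabla^2\log Z(\mu)=\Sigma(\mu)-I_d.\tag{2}$$

A statement holds for *generic* $\mu$ if it holds outside the zero set of a nonzero real-analytic function. Such a set is closed and has Lebesgue measure zero. The results use the following assumptions, one at a time.

- **B1 (lower bound and moments).** $\Phi$ is bounded below and lies in $L^p(\gamma)$ for every $p<\infty$.
- **B2 (semiconvexity).** $\Phi\in L^2(\gamma)$, and $\Phi+\kappa|x|^2/2$ is convex for some $\kappa<\infty$.
- **B3 (perturbed convexity).** $\Phi$ is the sum of a finite convex function and a Lipschitz function.
- **B4 (normalised smoothness).** $\Phi$ is 1-Lipschitz, or it is $C^2$ and its Hessian has Frobenius norm at most 1.

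B1 covers every least-squares misfit whose forward model grows at most exponentially. The bimodal and spiky likelihoods M1, M2 and M4 of Wang et al. (2026) satisfy all four assumptions, B4 after multiplication by a constant.

### 2.2 Learning the blocks

Draw $\mu\sim\mathcal N(0,s^2I_d)$ once, with any $s>0$, and use two designs, centred at $\mu$ and at $0$. In population, set
$$\mathcal S=\operatorname{range}\bar H(\mu),\qquad \mathcal N=\operatorname{range}\big(\bar H(\mu)-\bar H(0)\big).$$
The N block is $\mathcal N$, the Q block is its orthogonal complement in $\mathcal S$, and the U block is $\mathcal S^\perp$. Only the design is shifted; the prior and the target of the sampler do not change. Under B1 and B2, Section 3 gives $\mathcal S=\mathcal S^*$ and $\mathcal N=\mathcal N^*$ with probability one.

## 3 Theory

### 3.1 The informed subspace

**Proposition 1.**

(i) Under B1, $\operatorname{range}\bar H(\mu)=\mathcal S^*$ for generic $\mu$.

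(ii) Let the likelihood $e^{-\Phi}$ be any bounded measurable function that is not almost everywhere zero, with $\Phi=+\infty$ allowed. Then $\operatorname{range}(\Sigma(\mu)-I_d)=\mathcal S^*$ for generic $\mu$.

See Appendix A.2 for the proof. In particular, if $\det\nabla^2F\equiv0$ under B1, then $\Phi$ is constant along a fixed direction.

The matrix $K=gg^\top+\bar H^2$ of Wang et al. (2026) therefore also has range $\mathcal S^*$ at generic centres, and the term $gg^\top$ is not needed for this. For an arbitrary measurable $\Phi$, part (i) applies to $\arctan\Phi$, which has the same informed subspace. Part (ii) needs neither smoothness nor convexity, and includes hard constraints.

### 3.2 The non-Gaussian subspace

**Proposition 2.** The following hold for generic $\mu$.

(i) Under B2, $\operatorname{range}(\bar H(\mu)-\bar H(0))=\operatorname{range}\mathcal T_3(\mu)=\mathcal N^*$.

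(ii) Under B3, $\operatorname{range}(\Sigma(\mu)^{-1}-\Sigma(0)^{-1})=\mathcal N^*$.

(iii) For every $\Phi\in L^2(\gamma)$ with $\dim\mathcal N^*\le3$, $\operatorname{range}\mathcal T_3(\mu)+\operatorname{range}\mathcal T_4(\mu)=\mathcal N^*$.

See Appendix A.3 for the proof. The sum in (iii) is the population range of the matrix used in the second learning step of the NQU sampler. By (i), its fourth-order part is generically redundant under B2, and two quadratic fits identify the same subspace. The curved example M3 of Wang et al. (2026) is not semiconvex, but it has $\dim\mathcal N^*=3$ and is covered by (iii).

Comparing covariances under different tilts, as in (ii), is an idea from independent component analysis (Yeredor 2000; Goyal et al. 2014). There, independence makes the matrices simultaneously diagonal. No product structure is assumed here.

### 3.3 Stability

Proposition 1 implies that at a generic centre $E_2(v)=0$ forces $E_{\ge3}(v)=0$. The next result makes this implication uniform in $\Phi$, $v$ and $d$. Let $\ell(v)=\max\{1,\log(1/E_2(v))\}\in[1,\infty]$.

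**Proposition 3.** Assume B4 and $\dim\mathcal S^*\le m$. Let $\mu\sim\mathcal N(0,s^2I_d)$ with $s>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$E_{\ge3}(v)\le C\,\ell(v)^{-1/(6m+6)}\qquad\text{for all unit vectors }v,$$
where $C$ depends only on $m$, $s$ and $\delta$.

See Appendices A.4 and A.5 for the proof. The direction $v$ may depend on $\mu$, so the bound applies to the directions that an estimator discards.

For example, let $\hat H$ be symmetric with $\|\hat H-\bar H(\mu)\|\le\tau\le1/4$, and keep its eigenvectors with eigenvalues of modulus above $\tau$. At most $m$ are kept. Every unit vector $v$ orthogonal to them has $E_2(v)\le4\tau^2$, and hence $E_{\ge3}(v)\le C(\log(1/\tau))^{-1/(6m+6)}$. No nondegeneracy of $\Phi$ is required.

## 4 Examples

Four examples mark the limits of these results.

| Example | Property | What it shows |
|---|---|---|
| X1 | linear growth, unbounded below | the lower bound in B1 is needed |
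| X2 | positive, in $L^p(\gamma)$ for a given $p<\infty$ | all moments in B1 are needed |
| X3 | polynomial least squares, $\dim\mathcal N^*=4$ | B2 cannot be dropped, and 3 is optimal in Proposition 2(iii) |
| X4 | bounded and Lipschitz | the modulus in Proposition 3 must be logarithmic |

**X1 (rotating kernel).** Adding a linear term to the example of Sacksteder (1960) gives $\Phi=q_0+q_1\cos z+q_2\sin z$, with $\mathcal S^*=\mathbb R^4$. Here $F=q_0+e^{-1/2}(q_1\cos z+q_2\sin z)$. At a centre with last coordinate $z_0$, take the unit vector $v\propto(-e^{-1/2},\cos z_0,\sin z_0,0)$. Then
$$\partial_vF=c\,\{\cos(z-z_0)-1\}\tag{3}$$
with an absolute constant $c>0$. This function and its gradient vanish at the centre. Thus $K(\mu)$ is singular for every $\mu$.

**X2 (finitely many moments).** Let $x=(z,X,y)\in\mathbb R\times\mathbb R^{2\times2}\times\mathbb R^2$ and $b(z)=(\cos z,\sin z)^\top$. Given $p\ge2$, take $0<\epsilon<1/p$ and
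$$\Phi=\exp\big\{\epsilon\,y^\top Xb(z)-\tfrac12\epsilon^2|Xb(z)|^2\big\}.$$
Then $0<\Phi\le e^{\epsilon|x|^2/2}$, so $\Phi\in L^p(\gamma)$. Suppose that $\log\Phi$ is constant along $(\dot z,\dot X,\dot y)$. The terms linear in $y$ give $\dot Xb+\dot zXb'\equiv0$, so $\dot z=0$ and $\dot X=0$. The remaining term gives $\dot y=0$. Hence $\mathcal S^*=\mathbb R^7$.

Smoothing in $y$, then in $X$, and then in $z$ gives
$$F=e^{\epsilon^2|y|^2/2}\,h(z,X^\top y),\qquad h(z,a)=\mathbb E\,e^{\epsilon a^\top b(z+\xi_1)}.$$
The derivative of $F$ along $\dot X=w_1w_2^\top$ is $e^{\epsilon^2|y|^2/2}(w_1^\top y)(w_2^\top\nabla_ah)$. At any centre, choose unit vectors $w_1,w_2\in\mathbb R^2$ for which the last two factors both vanish. The derivative and its gradient are then zero there. Again $K(\mu)$ is singular for every $\mu$.

**X3 (curved coupling).** Let $\Phi=\frac12|q-b(z)|^2$ with $q\in\mathbb R^3$ and $b(z)=(z^2,z^3,z^4)$. In the derivative along $(w,\dot z)$, the coefficient of $q_1z$ is $-2\dot z$. For $\dot z=0$ the derivative is $w^\top q-w^\top b(z)$. It follows that the derivative is affine only for the zero direction, so $\mathcal N^*=\mathbb R^4$.

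Under any Gaussian design, whatever its mean and covariance, some $w\ne0$ is orthogonal to both $\mathbb Eb''(z)$ and $\mathbb Eb'''(z)$. The averaged third and fourth derivatives of $\Phi$ then annihilate $(w,0)$. So no Gaussian design lets these two tensors span $\mathcal N^*$. Likewise, $\bar H(\mu)-\bar H(0)$ annihilates $(w,0)$ whenever $w$ is orthogonal to the difference of the two averages of $b'$.

**X4 (logarithmic modulus).** In X1, clip each $q_i$ to $[-R,R]$ and divide $\Phi$ by $3R$, where $R$ is large. The result is bounded and 1-Lipschitz. At centres with all $|q_i|\le R/2$, clipping changes the first three derivatives of $F$ by $O(e^{-R^2/9})$. By (1) and (3),
$$E_1(v)+E_2(v)\le Ce^{-2R^2/9},\qquad E_3(v)\ge cR^{-2}\ge c'/\ell(v).$$
The probability of such centres tends to one as $R\to\infty$. For $m\ge4$, the exponent $1/(6m+6)$ therefore cannot be replaced by a number above 1. In particular, a random shift does not restore A2 itself.

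## 5 Conclusion

For a bounded likelihood, the posterior covariance misses informed directions only on a null set of prior means. The same is true of the averaged Hessian under a sharp moment condition. For semiconvex $\Phi$ satisfying B1, two quadratic fits determine all three NQU blocks, whereas curved coupling can hide a non-Gaussian direction from third- and fourth-order moments under every Gaussian design.

The results have limitations. They concern population matrices and exact subspaces, and we report no numerical experiments. They do not prevent a fixed stopping threshold from discarding a small eigenvalue, and X4 shows that the relevant eigenvalue can be exponentially small. The best exponent in Proposition 3 remains open, as do quantitative versions of Propositions 1(ii) and 2.

## Appendix A Proofs

### A.1 Lines in the kernel

Parts (a) and (b) below are the classical ruling and nilpotency arguments (Hartman and Nirenberg 1959; Wu and Zheng 2002), written for derivatives of any order.

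**Lemma 1.** Let $f$ be real-analytic on $\mathbb R^d$, let $k\ge2$, and let $\mathcal T=D^kf$. Let $\Omega$ be the generic set on which $w\mapsto\mathcal T[w]$ has maximal rank. Take $\mu\in\Omega$ and $u\in\ker\mathcal T(\mu)$, and put $Y=\operatorname{range}\mathcal T(\mu)$.

(a) $D^{k-1}f(\mu+tu)$ is constant in $t\in\mathbb R$. There is a linear map $J:\mathbb R^d\to Y$, vanishing on $Y^\perp$, such that
$$\mathcal T(\mu+tu)[(I+tJ)w]=\mathcal T(\mu)[w]\qquad\text{for all }t,w.\tag{4}$$

(b) If $t\mapsto\mathcal T(\mu+tu)$ extends to an entire function, then $J$ is nilpotent and this function is a polynomial.

(c) If $D^{k+1}f(\mu)[u]=0$ for all such pairs $(\mu,u)$, then $\ker\mathcal T(\mu)=\bigcap_x\ker\mathcal T(x)$ for every $\mu\in\Omega$.

*Proof.* (a) For $x$ near $\mu$, the map $\mathcal T(x)$ is injective on $Y$ and has rank $\dim Y$. So there is a unique analytic field $V(x)\in u+Y$ with $\mathcal T(x)[V(x)]=0$, and $V(\mu)=u$. Differentiating along $w$ gives
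$$\mathcal T[DV\,w]=-D^{k+1}f[V,w].\tag{5}$$
By symmetry of the right side, $\mathcal T[DV\,w,w']=\mathcal T[DV\,w',w]$. For $w\in\ker\mathcal T(x)$ this is zero, so $DV\,w\in Y\cap\ker\mathcal T(x)=\{0\}$.

In particular $DV\,V=0$. The integral curves of $V$ are therefore straight lines, and $V(x+tV(x))=V(x)$ for small $t$. It follows that $D^{k-1}f(x+tV(x))=D^{k-1}f(x)$. Differentiating in $x$ at $\mu$ gives (4) with $J=DV(\mu)$. At $x=\mu$, both identities extend to all real $t$ by analyticity.

(b) Now (4) holds for complex $t$ and $w$. Suppose $Jw=\lambda w$ with $\lambda\ne0$. Then $w$ lies in the complexification of $Y$, and $t=-1/\lambda$ gives $\mathcal T(\mu)[w]=0$, so $w=0$. Hence $J$ is nilpotent and $(I+tJ)^{-1}$ is a polynomial in $t$.

(c) The set $\Omega$ is open, so the right side of (5) vanishes near $\mu$. Thus $DV=0$ there. Hence $\mathcal T(x)[u]=0$ near $\mu$, and everywhere by analyticity. ∎

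To apply (c), it suffices to show that $\mathcal T(\mu+tu)$ is constant in $t$.

### A.2 Proof of Proposition 1

(i) Adding a constant, assume $\Phi\ge1$, so that $F\ge1$. The matrix
$$M(x)=\nabla^2F(x)+F(x)I_d=\mathbb E[\Phi(x+\xi)\,\xi\xi^\top]$$
is positive semidefinite. Apply Jensen's inequality to the probability measure $\Phi(x+\xi)\gamma(d\xi)/F(x)$, and then the Cauchy–Schwarz and Hölder inequalities. For every $p>1$,
$$\exp\Big\{\frac{\operatorname{tr}M(x)}{8F(x)}\Big\}\le\mathbb E\big[\Phi(x+\xi)e^{|\xi|^2/8}\big]\le2^{d/4}\,\mathbb E\big[\Phi(\xi)^2e^{x^\top\xi-|x|^2/2}\big]^{1/2}\le2^{d/4}\|\Phi\|_{2p}\,e^{|x|^2/(4p-4)}.$$
Since $p$ is arbitrary,
$$\operatorname{tr}M(x)/F(x)=o(|x|^2)\qquad\text{as }|x|\to\infty.\tag{6}$$

Apply Lemma 1 with $f=F$ and $k=2$. By (a), $F(\mu+tu)$ is affine in $t$. It is bounded below, so it is constant. By (b), $M(\mu+tu)$ is a polynomial in $t$, and by (6) its degree is at most one. It is positive semidefinite for all real $t$, so it is constant, and so is $\nabla^2F(\mu+tu)$.

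By (c), $\nabla^2F(x)u=0$ for all $x$. Thus $\partial_uF$ is constant, and the lower bound makes it zero. So $\ker\bar H(\mu)\subseteq\mathcal S^{*\perp}$ on $\Omega$. The reverse inclusion always holds.

(ii) Part (i), applied to the bounded function $e^{-\Phi}$, gives $\ker\nabla^2Z(\mu)=\mathcal S^{*\perp}$ for generic $\mu$. Let $\mu$ also lie in the set $\Omega$ of Lemma 1 for $f=\log Z$ and $k=2$, and let $(\Sigma(\mu)-I_d)u=0$.

By (2) and Lemma 1(a), $\log Z(\mu+tu)$ is affine in $t$. It is bounded above, so $u^\top\nabla Z(\mu)=0$. Hence, at $\mu$,
$$\nabla^2Z\,u=Z\,(\nabla^2\log Z)\,u+Z^{-1}(u^\top\nabla Z)\nabla Z=0,$$
and $u\perp\mathcal S^*$. Conversely, if $u\perp\mathcal S^*$, then $\partial_u\log Z\equiv0$. ∎

### A.3 Proof of Proposition 2

(i) Let $G=F+(\kappa+1)|x|^2/2$. Up to a constant, $G$ is the Gaussian smoothing of a strongly convex function. Fix a unit vector $w$ and put $h=\partial_w^2G\ge1$.

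The Gaussian smoothing of a nonnegative function, multiplied by $e^{|x|^2/2}$, is a Laplace transform and hence log-convex. This applies to the second difference quotients of $G$ along $w$. Passing to the limit,
$$\log h+|x|^2/2\quad\text{is convex}.\tag{7}$$
So $h(x+rw)+h(x-rw)\ge2e^{-r^2/2}h(x)$. Multiplying by $1-r$ and integrating over $r\in[0,1]$ gives
$$h(x)\le e^{1/2}\{G(x+w)+G(x-w)-2G(x)\}.\tag{8}$$

We apply Lemma 1 in two cases: to $f=F-\frac12x^\top\bar H(0)x$ with $k=2$, and to $f=F$ with $k=3$. In both cases, (a) shows that $G$ is a quadratic polynomial along $x_t=\mu+tu$. Let $a$ be its coefficient of $t^2$. For fixed $y$ and $\epsilon\in(0,1)$, convexity gives
$$G(x_t+y)\le\epsilon\,G(\mu+y/\epsilon)+(1-\epsilon)\,G\big(\mu+tu/(1-\epsilon)\big)=\frac{at^2}{1-\epsilon}+O(|t|)$$
as $|t|\to\infty$. Also $G(x_t+y)\ge2G(x_t)-G(x_t-y)$. Hence $G(x_t+y)=at^2+o(t^2)$, and (8) yields
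$$h(x_t+y)=o(t^2)\qquad\text{for every fixed }y.\tag{9}$$

For $k=2$, the function $h(x_t)$ is a polynomial by (b). It is positive and $o(t^2)$, so it is constant.

For $k=3$, the function $h(x_t)$ is constant by (a), and $\nabla h(x_t)$ is a polynomial by (b). By (7) and (9),
$$\pm y^\top\nabla\log h(x_t)\le\log h(x_t\pm y)-\log h(x_t)+|y|^2/2=O(\log|t|),$$
so $\nabla h(x_t)$ is constant.

In each case, polarisation in $w$ shows that $D^kf(x_t)$ is constant, and (c) applies. The common kernel is $\{u:\partial_uF\text{ is affine}\}=\mathcal N^{*\perp}$.

(ii) We first show that $\Sigma$ is bounded. Write $\Phi=\Psi+\zeta$ with $\Psi$ convex and $\zeta$ $L$-Lipschitz. The probability measure $\nu(dy)\propto e^{-\Psi(y)-|y-x|^2/2}dy$ is 1-strongly log-concave. Hence $\mathbb E_\nu e^{\lambda(\psi-\mathbb E_\nu\psi)}\le e^{\lambda^2/2}$ for every real $\lambda$ and 1-Lipschitz $\psi$ (Bakry et al. 2014, Chapter 5). The Cauchy–Schwarz and Jensen inequalities give, uniformly in $x$,
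$$\operatorname{tr}\Sigma(x)\le\big(\mathbb E_\nu|y-\mathbb E_\nu y|^4\big)^{1/2}\,\frac{(\mathbb E_\nu e^{-2\zeta})^{1/2}}{\mathbb E_\nu e^{-\zeta}}\le C_d\,e^{L^2}.$$

Since $e^{-\Phi}$ grows at most exponentially, $Z$ is entire. Apply Lemma 1 with $k=2$ to $f=\log Z-\frac12x^\top(\Sigma(0)-I_d)x$, whose Hessian is $\Sigma(x)-\Sigma(0)$. By (a), $Z(\mu+tu)$ is the exponential of a quadratic in $t$, so it has no complex zeros. Thus $\Sigma(\mu+tu)$ is entire in $t$, and by (b) it is a polynomial. Being bounded on $\mathbb R$, it is constant. By (c), for generic $\mu$, the equality $\Sigma(\mu)u=\Sigma(0)u$ implies that $\Sigma(x)u$ does not depend on $x$.

Consequently, $\Sigma(\mu)^{-1}w=\Sigma(0)^{-1}w$ if and only if some $u$ satisfies $\Sigma(x)u=w$ for all $x$. Let $\varrho(y)=e^{-\Phi(y)-|y|^2/2}$ and $\Lambda(x)=\int e^{x^\top y}\varrho(y)\,dy$, so that $\Sigma=\nabla^2\log\Lambda$. The last condition says that $\partial_u\Lambda=(w^\top x+\beta)\Lambda$ for some $u$ and $\beta$. By uniqueness of Laplace transforms, this is equivalent to $(u^\top y-\beta)\varrho=-\partial_w\varrho$ in distributions, that is,
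$$\partial_w\Phi=(u-w)^\top y-\beta.$$
Such $u$ and $\beta$ exist exactly when $w\perp\mathcal N^*$.

(iii) Both ranges lie in $\mathcal N^*$. Apply Lemma 1 with $f=F$ and $k=3$. If the hypothesis of (c) holds, then $\mathcal T_3$ alone has range $\mathcal N^*$ on $\Omega$.

Otherwise, $\mathcal T_4(\mu)[u]\ne0$ for some $\mu\in\Omega$ and $u\in\ker\mathcal T_3(\mu)$. By (5) and (b), $J$ restricts to a nonzero nilpotent map of $Y$, so $\dim Y\ge2$. The range of $\mathcal T_4(\mu)$ is not contained in $Y$. The sum of the two ranges therefore has dimension at least 3 at this point, and hence at generic points. ∎

### A.4 Two lemmas on analytic functions

The first lemma is a small-ball estimate of the kind proved by Nazarov et al. (2003) and used for random shifts by Cornacchia et al. (2025).

**Lemma 2.** Let $H:\mathbb C^m\to\mathbb C^{m\times m}$ be entire with $\|H(z)\|\le6e^{2|\operatorname{Im}z|^2}$, and let $\sigma_1(z)\ge\dots\ge\sigma_m(z)$ be its singular values. Let $\mu\sim\mathcal N(0,s^2I_m)$. With probability at least $1-\delta$,
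$$\sup_{z\in\mathbb C^m,\ |z-\mu|\le1}\sigma_j(z)\le C\sigma_j(\mu)^c\qquad(j=1,\dots,m),\tag{10}$$
where $C,c>0$ depend only on $m$, $s$ and $\delta$.

*Proof.* Choose $R\ge1$ so that $\mu\in[-R,R]^m$ with probability at least $1-\delta/2$.

Let $\varphi\le0$ be subharmonic near the disc $|z|\le4R$ in $\mathbb C$. Then $\varphi(R(w+w^{-1})/2)$ is subharmonic near the annulus $1\le|w|\le6$. The Poisson kernel of the annulus is bounded below for $|w|=5$ and boundary points on the unit circle. Therefore
$$\varphi(z)\le\frac{c_0}{2R}\int_{-R}^R\varphi(x)\,dx$$
on the image of $|w|=5$, with an absolute constant $c_0>0$. That ellipse encloses the disc $|z|\le2R$, so the inequality holds on this disc by the maximum principle. For a plurisubharmonic $\varphi\le0$, applying it in each variable bounds $\varphi$ on the polydisc of radius $2R$ by $c_0^m$ times its average over $[-R,R]^m$.

Let $C_0=7e^{32mR^2}$ and $\varphi_j=\sum_{i\le j}\log(\sigma_i/C_0)=\log\|\wedge^j(H/C_0)\|$. If $\varphi_j\equiv-\infty$, then $\sigma_j\equiv0$ and (10) is trivial. Otherwise $\varphi_j$ is plurisubharmonic, and negative on the polydisc of radius $4R$. Let $-a_j$ be its supremum on the polydisc of radius $2R$.

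The average of $-\varphi_j$ over the cube is at most $c_0^{-m}a_j$, and $\mu$ has a bounded density. By Markov's inequality, with probability at least $1-\delta$, the point $\mu$ lies in the cube and $-\varphi_j(\mu)\le C_1a_j$ for all $j$. On this event, for $|z-\mu|\le1$,
$$j\log(\sigma_j(z)/C_0)\le\varphi_j(z)\le\varphi_j(\mu)/C_1\le\log(\sigma_j(\mu)/C_0)/C_1.$$
This gives (10) with $c=1/(C_1m)$. ∎

The second lemma is a stable form of the fact that an entire rational function that is bounded on $\mathbb R$ is constant.

**Lemma 3.** Let $1\le n\le T$ and $0<\rho\le1$. Let $h$ be entire, with $|h|\le1$ on $\mathbb R$ and $|h(t)|\le e^{80T^2}$ for $|t|\le6T$. Let $P,Q$ be polynomials of degree at most $n$. Suppose that on $|t|\le\rho$ the polynomial $Q$ has no zero and
$$|h-P/Q|\le\epsilon:=(\rho/(6T))^{100T^2}.$$
Then $|h'(0)|\le8n^2/T$.

*Proof.* Let $t_i$ be the zeros of $Q$. Rescale $P$ and $Q$ so that $Q=Q_1Q_2$, where
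$$Q_1=\prod_{|t_i|<T}\frac{t-t_i}{T},\qquad Q_2=\prod_{|t_i|\ge T}\Big(1-\frac t{t_i}\Big).$$
Then $|Q|\le7^n$ on $|t|\le6T$.

Let $P_1$ be the Taylor polynomial of degree $n$ of $Qh$ at zero, and put $\eta=Qh-P_1$. This is also the Taylor remainder of $Qh-P$. By Cauchy's estimates, $|\eta|\le(n+2)7^n\epsilon$ on $|t|=\rho$, and $|\eta|\le(n+2)7^ne^{80T^2}$ on $|t|=6T$. The three-circles theorem, with $\theta=\log3/\log(6T/\rho)$, gives
$$|\eta|\le e^{84T^2}\epsilon^\theta\le1\qquad\text{on }|t|=2T.$$

On this circle $|Q_1|\ge1$. Apply Cauchy's integral formula over it to $Q_2h=P_1/Q_1+\eta/Q_1$. The proper rational part of $P_1/Q_1$ contributes zero, because all its poles lie inside the circle. Hence $Q_2h=P_2+\eta_2$ on $|t|\le T$, where $P_2$ is a polynomial of degree at most $n$, and $\eta_2$ is holomorphic with $|\eta_2|\le2$.

On $[-T/n,T/n]$ we have $|Q_2h|\le e$, so $|P_2|\le5$. Bernstein's inequality gives $|P_2'(0)|\le5n^2/T$. Finally, $|\eta_2'(0)|\le2/T$, $Q_2(0)=1$ and $|Q_2'(0)h(0)|\le n/T$. Adding these bounds proves the claim. ∎

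### A.5 Proof of Proposition 3

**Reduction.** The norms $\|\mathcal T_k(\mu)[v]\|$ depend only on the projections of $\mu$ and $v$ onto $\mathcal S^*$. In bounding them we may therefore take $d=m$ and $|v|\le1$.

By B4, with the Gaussian Poincaré inequality in its second case,
$$\sum_{k\ge2}\frac{\|\mathcal T_k(x)\|^2}{(k-1)!}=\mathbb E|\nabla\Phi(x+\xi)-g(x)|^2\le1\qquad(x\in\mathbb R^m).\tag{11}$$
Taylor expansion, the bound $(k+l)!\le2^{k+l}k!\,l!$ and the Cauchy–Schwarz inequality then give, for $k\ge2$,
$$\|\mathcal T_k(x+iy)\|\le\sum_{l\ge0}\frac{\sqrt{(k+l)!}}{l!}|y|^l\le2^k\sqrt{k!}\,e^{2|y|^2}.\tag{12}$$
So Lemma 2 applies to $H=\bar H$. Fix $\mu$ satisfying (10).

Let $T\ge3$ and $N_j=(AT^2)^j\log T$, where $A\ge1$ will be chosen large. Below, $C$ and $c$ depend only on $m,s,\delta$, and not on $A$, $T$ or $k$. We prove that
$$|H(\mu)v|\le e^{-2N_m}\quad\Longrightarrow\quad\|\mathcal T_{k+1}(\mu)[v]\|\le Ck^2\sqrt{k!}/T\quad\text{for all }k\ge2.\tag{13}$$
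Put $n=2km$. If $n>T$, the conclusion follows from (11), so assume $n\le T$.

**A gap in the spectrum.** Let $j\in\{0,\dots,m\}$ be maximal such that $\sigma_i(\mu)\ge e^{-N_i}$ for all $1\le i\le j$. Let $Y$ be spanned by the corresponding $j$ eigenvectors of $H(\mu)$, and put $N=N_j\ge\log T\ge1$.

Under the hypothesis of (13), $|P_Yv|\le e^{N}|H(\mu)v|\le1/T$. By (11), this component satisfies the conclusion. It remains to prove the conclusion for each unit vector $u\perp Y$. In this case $j<m$ and $\sigma_{j+1}(\mu)<e^{-AT^2N}$. By (10),
$$4\sigma_{j+1}(z)\le\epsilon:=Ce^{-cAT^2N}\qquad(|z-\mu|\le1).$$

Write $H$ in blocks with respect to $Y\oplus Y^\perp$; the first block is empty if $j=0$. By (12), $\|H(z)-H(\mu)\|\le e^{-N}/4$ on a complex ball $\mathcal B$ of radius $ce^{-N}$ about $\mu$. On $\mathcal B$ we thus have $\|H_{11}^{-1}\|\le2e^N$ and $\|H_{11}^{-1}H_{12}\|\le1/2$. With $S$ the Schur complement,
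$$L^\top HL=\operatorname{diag}(H_{11},S),\qquad L=\begin{pmatrix}I&-H_{11}^{-1}H_{12}\\0&I\end{pmatrix},\qquad\|L\|\le2.$$
Comparing the $(j+1)$th singular values gives $\min\{e^{-N}/2,\|S\|\}\le\epsilon$. For large $A$ we have $\epsilon<e^{-N}/2$, so $\|S\|\le\epsilon$.

The holomorphic field $V(z)=L(z)u$ therefore satisfies $V(\mu)=u$, and $r=HV$ satisfies $|r|\le\epsilon$ on $\mathcal B$. Moreover, $DV$ takes values in the complexification of $Y$.

**Approximate lines.** Call a quantity *small* if it is bounded by $\epsilon e^{CN}$. On the ball of half the radius, Cauchy's estimates show that $\|DV\|\le e^{CN}$ and that $Dr$ is small. Since $Dr=\mathcal T_3[V]+H\,DV$ and $\mathcal T_3[V]$ is symmetric,
$$H\,DV\,V=DV^\top r+(Dr-Dr^\top)V.$$
The right side is small. Projecting onto $Y$ and inverting $H_{11}$ shows that $DV\,V$ is small.

Choose $\rho=e^{-CN}$ so that $\rho\|DV\|\le1/2$ on the half ball, and so that $z_t=z+tV(z)$ stays in it for all complex $|z-\mu|\le\rho$ and $|t|\le\rho$. The function $\omega(t)=V(z_t)-V(z)$ satisfies
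$$\omega(0)=0,\qquad\omega'(t)=(DV\,V)(z_t)-DV(z_t)\,\omega(t).$$
Thus $\sup|\omega|\le\rho\sup|DV\,V|+\frac12\sup|\omega|$, and $\omega$ is small. Since $\partial_t\nabla F(z_t)=r(z_t)-H(z_t)\omega(t)$, it follows that
$$\nabla F(z_t)-\nabla F(z)\quad\text{is small for }|z-\mu|\le\rho,\ |t|\le\rho.\tag{14}$$

**Rational approximation.** For a tensor-valued function $G(z,t)$, define
$$(\mathcal LG)[w]=D_zG\big[(I+tDV(z))^{-1}w\big].$$
The chain rule gives $\mathcal T_k(z_t)=\mathcal L^{k-1}\{\nabla F(z_t)\}$. Put $\mathcal R_k(z,t)=\mathcal L^{k-1}\{\nabla F(z)\}$ and $\Delta=\det(I+tDV(z))$.

By the quotient rule and the adjugate formula, each application of $\mathcal L$ adds two factors $\Delta$ to the denominator, and at most $2m$ to the degree in $t$ of the numerator. So $\mathcal R_k(\mu,\cdot)$ is a ratio of polynomials of degree at most $n$. Its denominator $\Delta^{2k-2}$ has no zero in $|t|\le\rho$.

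Apply Cauchy's estimate $k-1$ times to (14), shrinking the ball in $z$ by $\rho/k$ each time. Since $k\le T$, for $|t|\le\rho$ we obtain
$$\|\mathcal T_k(\mu+tu)-\mathcal R_k(\mu,t)\|\le(Ck/\rho)^{k-1}\epsilon e^{CN}\le e^{-cAT^2N+CTN}.$$
Because $\log(6T/\rho)\le CN$, we can fix $A=A(m,s,\delta)$ so that the right side is at most $(\rho/(6T))^{100T^2}$.

For a real unit tensor $U$, let $h(t)=\langle U,\mathcal T_k(\mu+tu)\rangle/\sqrt{k!}$. By (11) and (12), Lemma 3 applies and gives $|h'(0)|\le8n^2/T$. Taking the supremum over $U$ yields $\|\mathcal T_{k+1}(\mu)[u]\|\le8n^2\sqrt{k!}/T$. This proves (13).

**Summing the energies.** Return to a unit vector $v\in\mathbb R^d$ and put $T=c_1\ell(v)^{1/(2m+2)}$, with $c_1=c_1(m,s,\delta)$ small. If $T<3$, the proposition follows from $E_{\ge3}(v)\le1$.

Otherwise, $|\bar H(\mu)v|^2\le2e^{-\ell(v)}$ by (1), and $N_m\le A^mT^{2m+2}$. So the hypothesis of (13) holds once $c_1$ is small enough. By (1), (11) and (13), for every integer $k_0\ge2$,
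$$E_{\ge3}(v)\le\frac{Ck_0^5}{T^2}+\sum_{k>k_0}\frac{\|\mathcal T_k(\mu)\|^2}{k!}\le\frac{Ck_0^5}{T^2}+\frac1{k_0}.$$
The choice $k_0=\lceil T^{1/3}\rceil$ gives $E_{\ge3}(v)\le CT^{-1/3}$, which is the stated bound. If $E_2(v)=0$, then (13) applies for every $T$, and $E_{\ge3}(v)=0$. ∎
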